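# How Far Apart Can the Equilibrium Delays of a Traffic Network with Mixed Autonomy Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

Mehr and Horowitz proved that if autonomous vehicles raise the capacity of every road by the same factor, then all Wardrop equilibria of a traffic network have the same social delay. They also showed by example that this can fail when the factor varies between roads. We determine how large the failure can be. Suppose that the delays are of Bureau of Public Roads (BPR) type, with degrees at most a positive integer $\beta$, and that the degrees of capacity asymmetry lie in $[\mu_-,\mu_+]\subset(0,1]$. Let $\kappa=\mu_+/\mu_->1$. If all origin–destination (O/D) pairs have the same autonomy fraction, then the ratio of the largest to the smallest equilibrium social delay is at most $\kappa^{\beta/2}$, and this is tight. If that fraction $\alpha$ tends to zero with $\beta$ and $\mu_\pm$ fixed, then the worst ratio over all networks is $1+(c+o(1))\sqrt\alpha$, and we find the constant $c$. For arbitrary autonomy fractions, we find the exact worst-case ratio for all $\beta$, $\mu_-$ and $\mu_+$. It equals $\kappa^{\beta/2}$ up to an explicit threshold and is strictly larger beyond it.

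## 1 Introduction

Autonomous vehicles can travel at short headways, so the capacity of a road grows with their share of its traffic [1, 2]. The gain need not be the same on a freeway as on an urban street. When it differs between roads, the congestion in a network depends on which kind of vehicle takes which route.

Mehr and Horowitz [3] studied selfish routing in this setting. The relevant parameter of a link is its degree of capacity asymmetry: its capacity under regular traffic divided by its capacity under autonomous traffic. They proved that the social delay at equilibrium is unique when this parameter is the same on all links. For a single O/D pair, they proved that it is then also nonincreasing in the autonomy fraction. Their numerical examples show that both statements fail in heterogeneous networks, where the best and worst equilibrium delays $J_{\min}$ and $J_{\max}$ separate as soon as autonomous vehicles appear. They concluded that traffic should be steered toward the better equilibria.

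No real network is exactly homogeneous, so it matters how large $J_{\max}/J_{\min}$ can be. This ratio measures how far the model is from predicting a single delay. It is also the most that can be gained by steering traffic from one equilibrium to another. To our knowledge, the only general bounds on it come from the price of anarchy [4, 5, 6], and these do not approach one as the network becomes homogeneous.

We give three sharp answers for BPR delays of degree at most $\beta$ and degrees of asymmetry in $[\mu_-,\mu_+]$, with spread $\kappa=\mu_+/\mu_-$.

First, suppose that all O/D pairs have the same autonomy fraction, as is automatic for a single pair. Then both conclusions of [3] survive up to a factor of $\kappa^{\beta/2}$. That is, no equilibrium is worse by more than this factor than any equilibrium at the same or a lower autonomy fraction (Theorem 1).

Second, a small autonomous fleet can have a disproportionate effect. As the common fraction $\alpha$ tends to zero, the worst relative gap between equilibria is of order $\sqrt\alpha$, and we find the leading constant (Theorem 2). The extremal networks have one O/D pair and $O(\alpha^{-1/2})$ links. In them, each autonomous vehicle displaces on the order of $\alpha^{-1/2}$ regular vehicles.

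Third, we find the exact worst case when the autonomy fractions may differ between O/D pairs (Theorem 3). It exceeds $\kappa^{\beta/2}$ precisely when an explicit inequality fails. That inequality holds whenever $\beta\le4$ and autonomy at most triples the capacity of each link. For instance, if $\beta=4$ and the degrees of asymmetry lie in $[0.4,0.5]$, then the bound from [4] is about $84$, while the exact worst case is $1.5625$.

Section 2 describes the model and Section 3 reviews earlier results. Section 4 develops a method for comparing two equilibria. Section 5 applies it to networks with a single O/D pair or a common autonomy fraction, and Section 6 applies it to general networks. Section 7 concludes.

## 2 Nonatomic Selfish Routing

We use the model of [3]. A routing game consists of a directed network $G=(N,L,W)$ with nodes $N$, links $L$ and O/D pairs $W$, together with a demand $r_w>0$ and an autonomy fraction $\alpha_w\in[0,1]$ for each $w\in W$. A feasible flow $f$ sends $(1-\alpha_w)r_w$ regular and $\alpha_wr_w$ autonomous vehicles along the paths of $w$. We write $f^r_l$ and $f^a_l$ for the resulting flows on link $l$. Parallel links are allowed, since subdivision removes them.

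### 2.1 Wardrop Equilibrium

Both classes experience the same delay $e_l(f)$ on link $l$, and delays add along paths. The class delays and the social delay are

$$J^i(f)=\sum_{l\in L}f^i_l\,e_l(f)\quad(i=r,a),\qquad J(f)=J^r(f)+J^a(f).$$

**Definition 1.** A feasible flow is a *Wardrop equilibrium* if every path that carries flow has minimum delay among the paths of its O/D pair.

If $f$ is an equilibrium and $f'$ is any feasible flow of the same game, then

$$\sum_{l\in L}f'^{\,i}_l\,e_l(f)\ge J^i(f),\qquad i=r,a.\tag{1}$$

### 2.2 Delay Characterization

Let $m_l$ and $M_l$ be the capacities of link $l$ under purely regular and purely autonomous traffic. Its degree of capacity asymmetry is $\mu_l=m_l/M_l$. The BPR delay used in [3] is $a_l\big(1+\gamma_l(f^r_l/m_l+f^a_l/M_l)^{\beta_l}\big)$. We write it as

$$e_l(f)=a_l+b_lz_l^{\beta_l},\qquad z_l=f^r_l+\mu_lf^a_l,\tag{2}$$

and call $z_l$ the *load* of the link. We allow all $a_l,b_l\ge0$. This includes pure monomials, which are limits of BPR functions. Remark 3 shows that including them changes none of our worst-case values.

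**Assumption 1.** A positive integer $\beta$ and numbers $0<\mu_-<\mu_+\le1$ are fixed. Every link satisfies $1\le\beta_l\le\beta$ and $\mu_-\le\mu_l\le\mu_+$.

Throughout the paper,

$$\kappa=\mu_+/\mu_-,\qquad k=\sqrt\kappa,\qquad\bar\mu=\sqrt{\mu_-\mu_+}.$$

**Definition 2.** The largest and smallest equilibrium social delays of a game are denoted by $J_{\max}$ and $J_{\min}$. Let $\Gamma$ be the supremum of $J_{\max}/J_{\min}$ over all games satisfying Assumption 1. Let $\Gamma(\alpha)$ be the supremum over those games in which $\alpha_w=\alpha$ for all $w$.

If $J_{\min}=0$, then every O/D pair has a path whose delay is identically zero, and so $J_{\max}=0$. We exclude this trivial case.

## 3 Prior Work

### 3.1 Existence and Uniqueness

**Proposition 1** ([7]; see [3, Remark 1]). *Every game with delays (2) has a Wardrop equilibrium.*

The set of equilibria is compact, so $J_{\max}$ and $J_{\min}$ are well defined.

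**Proposition 2** ([3, Theorem 1 and Proposition 4]). *If all $\mu_l$ are equal, then $J_{\max}=J_{\min}$. If, in addition, there is one O/D pair, then this value is continuous and nonincreasing in the autonomy fraction.*

### 3.2 Bounds from the Price of Anarchy

Let $\lambda=\beta(\beta+1)^{-1-1/\beta}$.

**Proposition 3** ([4, Theorems 1 and 2]). *The ratio of $J_{\max}$ to the least social delay of any feasible flow is at most $\mu_-^{-\beta}/(1-\lambda)$. If $\lambda<\mu_-$, it is also at most $1/(1-\lambda/\mu_-)$.*

These are also upper bounds on $\Gamma$. Related bounds, with applications to tolling, appear in [5, 6]. A bound of this kind is never below the single-class price of anarchy $1/(1-\lambda)$, so it cannot recover Proposition 2.

### 3.3 Sensitivity of Single-Class Equilibria

With one class of vehicles, the change in equilibrium delay caused by scaling the demand is bounded in [8, 9]. Cheng and Jiang [10] give tight bounds on the ratio between the costs of an approximate and an exact equilibrium. Our question also compares two flows that both satisfy equilibrium conditions, but here they are exact equilibria of the same game.

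Our upper bounds combine (1) with an inequality for each link. This method is standard in work on the price of anarchy [11], and choosing the link inequality by duality follows the primal–dual approach of [12]. We use all four instances of (1), one for each class and each equilibrium.

## 4 Comparing Equilibria in the Mixed-Autonomy Setting

We begin with the simplest source of a gap. The following example is a rescaled form of the two-road examples that Lazar, Coogan and Pedarsani [4] use to bound the price of anarchy from below.

**Example 1.** One O/D pair is joined by two parallel links. The first has asymmetry $\mu_-$ and delay $z^\beta$. The second has asymmetry $\mu_+$ and delay $(z/k)^\beta$. The regular demand is $1$ and the autonomous demand is $1/\bar\mu$.

Let $f$ put the autonomous vehicles on the first link and the regular vehicles on the second. Both links then have delay $k^{-\beta}$. Let $f'$ exchange the classes. Both links then have delay $1$. Thus both flows are equilibria, and $J(f')/J(f)=\kappa^{\beta/2}$.

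In a larger network, an exchange of classes also makes other traffic reroute, and effects such as Braess's paradox may enlarge the gap. The next definition is our tool for controlling them. Its variable $t$ stands for the ratio between the delays of a link in two equilibria.

**Definition 3.** A *certificate* consists of affine functions $g_r,g_a,h_r,h_a$ with the following two properties.

1. For $i=r,a$, the function $g_i$ is nondecreasing, $g_i(1)\le0$, and $h_i(0)\le0\le h_i(1)$.
2. For all $t>0$ and $\mu\in[\mu_-,\mu_+]$, with $y=t^{1/\beta}$,

$$\text{(a) } g_r(t)\le y\,h_r(t),\qquad\text{(b) } g_a(t)\le y\,h_a(t),$$
$$\text{(c) } g_a(t)\le\mu y\,h_r(t),\qquad\text{(d) } \mu\, g_r(t)\le y\,h_a(t).$$

We keep the abbreviation $y=t^{1/\beta}$ below. For an affine function $g(t)=g_1t+g_0$, we write $g[c',c]=g_1c'+g_0c$.

**Proposition 4.** *Fix a certificate. Let $f,f'$ be any flows on the same network, and put $c_l=e_l(f)$ and $c'_l=e_l(f')$. Then every link satisfies*

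$$\sum_{i=r,a}f^i_l\,g_i[c'_l,c_l]\le\sum_{i=r,a}f'^{\,i}_l\,h_i[c'_l,c_l].\tag{3}$$

*If $f$ and $f'$ are equilibria of the same game, then*

$$\sum_{i=r,a}(g_i-h_i)\big[J^i(f'),J^i(f)\big]\le0.\tag{4}$$

*Proof.* Both sides of (3) are continuous in $a_l$, so we may assume $a_l>0$. Let $z,z'$ be the two loads and let $t=c'_l/c_l$. Put

$$g=\max\{g_r(t),\,g_a(t)/\mu_l\},\qquad h=\min\{h_r(t),\,h_a(t)/\mu_l\}.$$

Conditions (a)–(d) give $g\le yh$. The left side of (3) is at most $c_lzg$, and the right side is at least $c_lz'h$. It therefore suffices to show that $zg\le z'h$.

If $z'\ge z$, then (2) gives $t\ge1$ and $z'\ge yz$. Property 1 gives $h\ge0$, so $z'h\ge zyh\ge zg$.

If $z'<z$, then (2) gives $t\le1$ and $z'\le yz$. Property 1 gives $g\le0$, which settles the case $h\ge0$. If $h<0$, then again $z'h\ge zyh\ge zg$. This proves (3).

Now sum (3) over the links. The slope of $g_i$ is nonnegative, so (1), with the roles of the flows exchanged, gives

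$$\sum_lf^i_l\,g_i[c'_l,c_l]\ge g_i\big[J^i(f'),J^i(f)\big].$$

Since $h_i(0)\le0$, (1) also gives

$$\sum_lf'^{\,i}_l\,h_i[c'_l,c_l]\le h_i\big[J^i(f'),J^i(f)\big].$$

These inequalities prove (4). ∎

The next family of certificates is designed to be tight on Example 1.

**Proposition 5.** *Let $\rho=\kappa^{\beta/2}$ and $\eta=(1-1/\rho)/\beta$. For $0\le\xi\le\min\{\eta,1/\rho\}$, the following functions form a certificate:*

$$g_r=t-1+(\eta-\xi)(t-\rho),\qquad h_r=t-1,$$
$$g_a=\bar\mu\,\big(t-1+\eta(t-\rho)\big),\qquad h_a=\bar\mu\,\big(t-1-\xi(t-\rho)\big).$$

*Proof.* Property 1 follows from the bounds on $\xi$.

Conditions (a) and (b) say that $(\eta-\xi)(t-\rho)$ and $(\eta+\xi y)(t-\rho)$ are at most $(y-1)(t-1)$. This is clear for $t\le\rho$. For $t>\rho$, note that

$$(1-1/\rho)(t-\rho)=t+1-\rho-t/\rho\le(\sqrt t-1)^2.$$

Since $\tanh$ is concave and increasing on $[0,\infty)$, we obtain

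$$\frac{\eta(t-\rho)}{t-1}\le\frac1\beta\tanh\frac{\ln t}{4}\le\tanh\frac{\ln t}{2\beta}=\frac{y-1}{y+1}.$$

As $\xi\le\eta$, this implies both conditions.

Conditions (c) and (d) both have the form

$$h(t)+\eta(t-\rho)\le\theta y\,h(t)\qquad\text{for }\theta\in[1/k,k],\tag{5}$$

where $h(t)=t-1-\xi'(t-\rho)$. Here $\xi'=0$ for (c), and $\xi'=\xi$ for (d).

Suppose that $h(t)\ge0$. Then it suffices to take $\theta=1/k$. The function

$$y\,h(t)/k=\big((1-\xi')t^{1+1/\beta}-(1-\xi'\rho)t^{1/\beta}\big)/k$$

is convex on $(0,\infty)$. At $t=\rho$ it has value $\rho-1$ and derivative $1-\xi'+\eta$. The left side of (5) is therefore its tangent at $\rho$, and (5) follows.

Suppose that $h(t)<0$. Then $t<1$ and $|h(t)|\le1-t$, and it suffices to take $\theta=k$. We need $(ky-1)|h(t)|\le\eta(\rho-t)$, which is clear if $ky\le1$. Otherwise we use $ky-1=(\rho t)^{1/\beta}-1\le(\rho t-1)/\beta$ to get

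$$(ky-1)|h(t)|\le\frac{(\rho t-1)(1-t)}{\beta}\le\frac{(\rho-1)^2}{4\beta\rho}\le\eta(\rho-t).\qquad∎$$

The remaining certificates are built from tangents to the convex function

$$Q(t)=t^{1/\beta}(t-1),\qquad Q'(t)=t^{1/\beta}\Big(1+\frac{1-1/t}{\beta}\Big).$$

## 5 Networks with a Single O/D Pair

The examples in this section have a single O/D pair. The upper bounds need only that all pairs have the same autonomy fraction, so we state them in that form.

### 5.1 Arbitrary Autonomy Fractions

**Theorem 1.** *Fix a network satisfying Assumption 1 and its demands. Let $J_{\max}(\alpha)$ and $J_{\min}(\alpha)$ be the extreme equilibrium social delays when every O/D pair has autonomy fraction $\alpha$. Then*

$$J_{\max}(\alpha')\le\kappa^{\beta/2}J_{\min}(\alpha)\qquad\text{for all }0\le\alpha\le\alpha'\le1.$$

*Equality holds in Example 1, where $\alpha=\alpha'=1/(1+\bar\mu)$.*

*Proof.* Let $f$ and $f'$ be equilibria for $\alpha$ and $\alpha'$, with social delays $J$ and $J'$. Put $\omega=1-\alpha+\bar\mu\alpha$ and $\omega'=1-\alpha'+\bar\mu\alpha'$, so that $0<\omega'\le\omega$.

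Following [3], consider the weighted flow $\tilde f=f^r+\bar\mu f^a$. It routes the demands $\omega r_w$ on paths that are shortest under $f$. Hence

$$\sum_l\tilde f_l\,e_l(f)=\omega J,\qquad\sum_l\tilde f_l\,e_l(f')\ge\omega J'.$$

The same relations hold with primed and unprimed quantities exchanged. Take the certificate of Proposition 5 with $\xi=0$, and sum (3) over the links. This gives

$$\omega\big(J'-J+\eta(J'-\rho J)\big)\le\omega'(J'-J).$$

If $J'>J$, then the right side is at most $\omega(J'-J)$, and so $J'\le\rho J$. If $J'\le J$, there is nothing to prove. ∎

**Remark 1.** For a homogeneous network we may let $\kappa\to1$. Theorem 1 then recovers the uniqueness and monotonicity in [3, Theorem 1].

### 5.2 Small Autonomy Fractions

The social delay is unique at $\alpha=0$. One might expect that a fraction $\alpha$ of the vehicles can change it only by $O(\alpha)$. We show that no such bound holds uniformly over networks. Define

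$$K=\max_{0<s<1<t}\ \frac{\mu_+s^{1/\beta}-\mu_-t^{1/\beta}}{\dfrac1{1-s}+\dfrac1{t-1}}.\tag{6}$$

The expression is positive when $s$ and $t$ are close to $1$. It is positive only if $s>\kappa^{-\beta}$ and $t<\kappa^\beta$, and on that region it tends to zero as $s\to1$ or $t\to1$. Thus the maximum exists and $K>0$. Fix a maximizer $(s_*,t_*)$, and let $D$ be the denominator of (6) at this point.

The following subnetwork amplifies the difference between the two classes. Its shape resembles the generalized Braess graphs of Roughgarden [13].

**Example 2.** Let $\alpha,\varepsilon>0$, let $n$ be a positive integer, and let $T\ge n\varepsilon D$. A *comb* has a directed path of $2n-1$ links, which we call its spine.

- The odd links of the spine have asymmetry $\mu_+$ and delay $\frac{\varepsilon}{1-s_*}\big(\frac{z}{\mu_+\alpha}\big)^\beta$.
- The even links have asymmetry $\mu_-$ and delay $\frac{\varepsilon}{t_*-1}\big(\frac{z}{\mu_-\alpha}\big)^\beta$.

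Ramps of constant delay lead from an entrance node to the tail of each odd link, and from the head of each odd link to an exit node.

In the *autonomous state*, the only flow is $\alpha$ autonomous vehicles that travel the whole spine. Let $\pi(j)$ be the delay along the spine up to node $j$ in this state. Then $0\le\pi(j)\le n\varepsilon D\le T$. Give the ramp into $j$ the delay $\pi(j)$, and the ramp out of $j$ the delay $T-\pi(j)$. Every path through the comb then has delay $T$.

In the *regular state*, the comb carries only regular vehicles. A flow of $\alpha\mu_-t_*^{1/\beta}$ travels the whole spine. In addition, a flow of $\alpha KD$ takes each of the $n$ paths that contain a single spine link. By (6), each odd link has load $\alpha\mu_+s_*^{1/\beta}$. Compared with the autonomous state, each odd link is therefore faster by $\varepsilon$, and each even link is slower by $\varepsilon$. Every path has one more odd link than even links, so every path now has delay $T-\varepsilon$. The total flow in this state is

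$$X=n\alpha KD+\alpha\mu_-t_*^{1/\beta}.\tag{7}$$

Thus $\alpha$ autonomous vehicles make the comb slower than a regular flow of order $n\alpha$ does, although they use no more capacity per vehicle on any link.

**Theorem 2.** *Fix $\beta,\mu_-,\mu_+$ as in Assumption 1. As $\alpha\to0$,*

$$\Gamma(\alpha)=1+\sqrt{2\beta K\alpha}+o(\sqrt\alpha).$$

*The lower bound is achieved by acyclic networks with one O/D pair and $O(\alpha^{-1/2})$ links.*

*Proof.* We start with the lower bound. Fix $K'\in(K/2,K)$. For small $\alpha$, put

$$\varepsilon=\sqrt{2\beta K'\alpha},\qquad\ell=\sqrt\varepsilon,\qquad n=\Big\lfloor\frac{1-2\ell}{\varepsilon D}\Big\rfloor.$$

By (7), $X=(1+o(1))K\alpha/\varepsilon$, which is of order $\sqrt\alpha$. The network has total demand $1$ from $o$ to $d$, two further nodes $B$ and $C$, and the following parts:

- an outer comb from $o$ to $d$, with $T=1+\varepsilon$;
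- an inner comb from $B$ to $C$, with $T=1-2\ell$;
- links $oB$ and $Cd$, each with delay $(\ell+\varepsilon)(z/X)^\beta$;
- links $oC$ and $Bd$, each with constant delay $1-\ell$;
- a direct link $od$, whose delay we choose below.

All links outside the spines have asymmetry $\mu_+$.

In the flow $f'$, the outer comb is in its autonomous state. The inner comb is in its regular state, and its flow $X$ uses $oB$ and $Cd$. The remaining $x'=1-\alpha-X$ regular vehicles take the direct link. The links $oB$ and $Cd$ have delay $\ell+\varepsilon$, and the inner comb has delay $1-2\ell-\varepsilon$. Hence every path other than the direct link has delay $1+\varepsilon$.

In the flow $f$, the outer comb is in its regular state. The inner comb is in its autonomous state, and its flow uses $oB$ and $Cd$. Each of the paths $oBd$ and $oCd$ carries

$$Y=X\Big(\frac{\ell}{\ell+\varepsilon}\Big)^{1/\beta}-\mu_+\alpha=(1+o(1))X$$

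regular vehicles. The remaining $x=x'-2Y$ regular vehicles take the direct link. Now $oB$ and $Cd$ have delay $\ell$, so every path other than the direct link has delay $1$.

For small $\alpha$, all these flows are positive. Moreover $x\to1$, so

$$(x'/x)^\beta=1+(2+o(1))\beta X=1+(K/K'+o(1))\varepsilon\ge1+\varepsilon.$$

Give the direct link the delay $a+bz^\beta$, where $b=\varepsilon/(x'^\beta-x^\beta)$ and $a=1-bx^\beta$. The last display shows that $a\ge0$. This link has delay $1$ under $f$ and $1+\varepsilon$ under $f'$. Both flows are therefore equilibria, and $\Gamma(\alpha)\ge1+\varepsilon$. Letting $K'\uparrow K$ proves the lower bound.

For the upper bound, rewrite (6) as

$$\mu_+s^{1/\beta}-\frac K{1-s}\le\mu_-t^{1/\beta}+\frac K{t-1}\qquad(0<s<1<t).$$

At $(s_*,t_*)$ the two sides have a common value $p$, and $\mu_-<p<\mu_+$. The left side is thus always at most $p$, and the right side is always at least $p$. It follows that

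$$p(t-1)-K\le\mu\,Q(t)\qquad\text{for all }t>0,\ \mu\in[\mu_-,\mu_+].\tag{8}$$

For any $\tau>0$, replace $t$ by $\tau/t$ in (8) and multiply by $-t^{1+1/\beta}$. This gives

$$\mu\,\tau^{1/\beta}(t-\tau)\le y\,\big(p(t-\tau)+Kt\big).\tag{9}$$

Now fix $K'>K$ and let $\rho=1+\sqrt{2\beta K'\alpha}$. Write the tangent to $Q$ at $\rho$ as $\sigma(t-\tau)$. Then $1\le\tau\le\rho$ and $\sigma\ge\rho^{1/\beta}$, and $\sigma\to1$ as $\alpha\to0$. For small $\alpha$ we therefore have $p(\tau-1)\le K$ and $p/\sigma\in[\mu_-,\mu_+]$. Define

$$g_r=\sigma(t-\tau),\qquad h_r=t-1,$$
$$g_a=p(t-1)-K,\qquad h_a=\sigma\tau^{-1/\beta}\big(p(t-\tau)+Kt\big).$$

Property 1 of Definition 3 holds by the bounds on $\tau$. Condition (a) follows from the convexity of $Q$, condition (c) is (8), and condition (d) is (9). For (b), note that $g_a\le p(t-\tau)=(p/\sigma)g_r$, and apply (d) with $\mu=p/\sigma$. These functions thus form a certificate.

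At any equilibrium with common autonomy fraction $\alpha$, we have $J^r=(1-\alpha)J$ and $J^a=\alpha J$. By (4), the affine function

$$F=(1-\alpha)(g_r-h_r)+\alpha(g_a-h_a)$$

satisfies $F(J_{\max}/J_{\min})\le0$. On the other hand, for small $\alpha$,

$$F(\rho)=(1-\alpha)(\rho^{1/\beta}-1)(\rho-1)-(2K+o(1))\alpha=(2K'-2K+o(1))\alpha>0.$$

The slope of $F$ is $(1-\alpha)(\sigma-1)+O(\alpha)$. It is positive for small $\alpha$, because $\sigma-1\ge\rho^{1/\beta}-1$ and the latter is of order $\sqrt\alpha$. None of these estimates depends on the network. Hence $\Gamma(\alpha)\le\rho$ for all small $\alpha$, and letting $K'\downarrow K$ completes the proof. ∎

**Remark 2.** For $\beta=1$, the maximum in (6) is $K=(\sqrt{\mu_+}-\sqrt{\mu_-})^2/4$. Indeed, this value is taken at $s=(1+1/k)/2$ and $t=(1+k)/2$. With this $K$ and $p=\bar\mu$, the right side of (8) minus the left side is a perfect square for $\mu=\mu_\pm$, so no larger value occurs. For affine delays we thus have

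$$\Gamma(\alpha)=1+(\sqrt{\mu_+}-\sqrt{\mu_-})\sqrt{\alpha/2}+o(\sqrt\alpha).$$

## 6 Networks with Multiple O/D Pairs

When the autonomy fractions differ between O/D pairs, the delays of the two classes can change by different factors. The next example uses this freedom. Define

$$\psi(v)=\frac{1-v^{-\beta}}{v}\qquad(v\ge1).$$

This function increases until $v^\beta=\beta+1$, where it equals $\lambda$, and decreases afterward.

**Example 3.** Let $1<v\le u$ satisfy $u^2\psi(u)\le\kappa\psi(v)$, and suppose that $uv/\kappa=n_1/n_2$ for positive integers $n_1,n_2$. The inequality is then equivalent to

$$n_1(1-u^{-\beta})\le n_2(1-v^{-\beta}).\tag{10}$$

In particular, $n_1\le n_2$.

One O/D pair has a unit demand of regular vehicles and a choice between two disjoint roads.

- Road 1 has $n_1$ congestible links with asymmetry $\mu_-$ and delay $z^\beta$, followed by a link of constant delay $n_2-n_1$.
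- Road 2 has $n_2$ congestible links with asymmetry $\mu_+$ and delay $(z/v)^\beta$.

The congestible links have pairwise distinct endpoints, and directed links of zero delay join them along each road.

A second O/D pair has only autonomous vehicles, with demand $n_1/(\mu_-u)=n_2v/\mu_+$. Links of zero delay lead from its origin to the tail of each congestible link, and from the head of each congestible link to its destination. An autonomous vehicle must therefore cross at least one congestible link, and it may choose any single one.

In the flow $f$, the regular vehicles take road 2 and the autonomous vehicles spread evenly over the congestible links of road 1. These links have delay $u^{-\beta}$, while those of road 2 have delay $v^{-\beta}\ge u^{-\beta}$. So the autonomous vehicles are on shortest paths. The regular vehicles are too, since (10) says that $n_2v^{-\beta}\le n_1u^{-\beta}+n_2-n_1$.

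In the flow $f'$, the regular vehicles take road 1 and the autonomous vehicles spread evenly over the congestible links of road 2. Every congestible link has delay $1$, and both roads have delay $n_2$. Hence $f'$ is also an equilibrium, and

$$\frac{J(f')}{J(f)}=\frac{\mu_++v}{\mu_+v^{-\beta}+v\,u^{-\beta}}.\tag{11}$$

We show that this family contains the worst case. The function $u^2\psi(u)=u-u^{1-\beta}$ increases from $0$ to $\infty$ on $[1,\infty)$ and has positive derivative. For $1\le v\le k$, the equation

$$u^2\psi(u)=\kappa\,\psi(v)\tag{12}$$

therefore defines a smooth function $u=u(v)\ge1$. It satisfies $u(1)=1$ and $u(k)=k$, and $u(v)>v$ for $1<v<k$. Let $H(v)$ be the right side of (11) with $u=u(v)$. Then $H(1)=1$ and $H(k)=\kappa^{\beta/2}$.

**Theorem 3.** *Under Assumption 1,*

$$\Gamma=\max_{1\le v\le\sqrt\kappa}H(v).$$

*This value is approached by acyclic networks with two O/D pairs. It equals $\kappa^{\beta/2}$ if*

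$$(\kappa^{\beta/2}-1)(1-\bar\mu)\le\beta\,(1+\bar\mu),\tag{13}$$

*and it is strictly larger otherwise.*

*Proof.* Fix $v\in(1,k)$, and let $u$ increase to $u(v)$ through values for which $uv/\kappa$ is rational. Example 3 gives $\Gamma\ge H(v)$. By continuity, $\Gamma\ge\max H\ge\kappa^{\beta/2}$.

Suppose first that (13) holds. Apply Proposition 5 with $\xi=\eta(1-\bar\mu)/(1+\bar\mu)$. Its requirement $\xi\le\kappa^{-\beta/2}$ is exactly (13). Since $\eta-\xi=\bar\mu(\eta+\xi)>0$, the functions $g_r-h_r$ and $g_a-h_a$ are the same positive multiple of $t-\kappa^{\beta/2}$. So (4) gives $\Gamma\le\kappa^{\beta/2}$, which proves the theorem in this case.

Suppose now that (13) fails. Logarithmic differentiation of (12) and (11) at $u=v=k$ gives

$$\frac{d\ln u}{d\ln v}=\frac{\beta-(\kappa^{\beta/2}-1)}{\beta+(\kappa^{\beta/2}-1)},\qquad\frac{d\ln H}{d\ln v}=\frac{\beta}{1+\bar\mu}\Big(\frac{d\ln u}{d\ln v}+\bar\mu\Big)<0.$$

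Hence $\rho:=\max H$ exceeds $\kappa^{\beta/2}$ and is attained at some $v_0\in(1,k)$. Put $u_0=u(v_0)$, $U=u_0^\beta$ and $V=v_0^\beta$. We will find $p,q>0$ such that

$$h_r=q(t-1),\qquad h_a=pt,\qquad g_i=h_i+t-\rho\quad(i=r,a)$$

form a certificate. Then (4) gives $\Gamma\le\rho$, as required.

*Choice of $p$ and $q$.* Define

$$\Phi(t)=g_a(t)-\mu_-y\,h_r(t),\qquad\Psi(t)=\mu_+g_r(t)-y\,h_a(t).$$

Choose $q>0$ and $p$ by

$$\rho=\mu_-q\,u_0\Big(1+\frac{U-1}{\beta}\Big),\qquad p=\mu_-q\,Q'(U)-1.\tag{14}$$

Then $\Phi(U)=\Phi'(U)=0$. For every $v\in[1,k]$, with $u=u(v)$, equation (12) gives the identity

$$v\,u^{-\beta}\,\Phi(u^\beta)+v^{-\beta}\,\Psi(v^\beta)=\mu_++v-\rho\,\big(\mu_+v^{-\beta}+v\,u^{-\beta}\big).$$

The right side is nonpositive and vanishes at the interior point $v_0$. Its derivative therefore vanishes there too. It follows that $\Psi(V)=\Psi'(V)=0$, or equivalently,

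$$\mu_+(q+1)=p\,v_0\Big(1+\frac1\beta\Big),\qquad\mu_+(\rho-1)=\frac{p\,v_0}{\beta}\,(V-\beta-1).\tag{15}$$

Thus $p>0$ and $V>\beta+1$. Both $\Phi$ and $\Psi$ are now concave, and each has a double zero. Hence $\Phi\le0$ and $\Psi\le0$ on $(0,\infty)$.

*Two estimates.* Since $\beta$ is a positive integer, $(1+1/\beta)^\beta\le\beta+1<V$. So $1+1/\beta<v_0$, and (15) gives $\mu_+q\le pv_0^2\le p\kappa$.

Next, $\psi$ decreases beyond $v_0$ and $u_0>v_0$, so (12) gives $u_0^2\ge\kappa$. Bernoulli's inequality gives $1+(U-1)/\beta\ge u_0$, so (14) yields $\rho\ge\mu_-qu_0^2\ge\mu_+q$. We have shown that

$$\mu_-q\le p,\qquad\mu_+q\le\rho.\tag{16}$$

*Verification of the certificate.* Property 1 holds because $p,q>0$, $g_r(1)=1-\rho<0$ and $g_a(1)=\Phi(1)\le0$. Condition (d) follows from $\Psi\le0$ and $h_a\ge0$.

For $t\ge1$, condition (c) follows from $\Phi\le0$. For $t<1$, (16) gives

$$g_a(t)=t\,g_a(1)-\rho(1-t)\le-\mu_+q(1-t)\le\mu y\,h_r(t).$$

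Conditions (a) and (b) are equivalent, respectively, to

$$t-\rho\le q(y-1)(t-1)\qquad\text{and}\qquad t-\rho\le p(y-1)t.$$

For $t\le1$, the first is clear, and the second holds because $g_a(t)\le0\le h_a(t)$. For $t>1$, the inequality $\Phi\le0$ and (16) give

$$t-\rho\le\mu_-q\,y(t-1)-pt\le\mu_-q\,(y-1)(t-1).$$

This implies both conditions, since $\mu_-q\le\min\{p,q\}$. ∎

Condition (13) covers the parameter range described as typical in [3]. If $\beta\le4$ and $\mu_-\ge1/3$, then

$$\frac{\kappa^{\beta/2}-1}{\beta}\le2\le\frac{1+\bar\mu}{1-\bar\mu}.$$

In this range, no network has a larger ratio than the two parallel links of Example 1.

If only the spread $\kappa$ is known, the maximization in Theorem 3 can be carried out explicitly.

**Corollary 1.** *Fix a positive integer $\beta$ and $\kappa>1$. The supremum of $\Gamma$ over all $\mu_+\in(0,1]$, with $\mu_-=\mu_+/\kappa$, is $\kappa^{\beta/2}$ if $\kappa^{\beta/2}\le\beta+1$. Otherwise it is $u^\beta$, where $u>1$ solves $u-u^{1-\beta}=\lambda\kappa$. For affine delays, it is $\sqrt\kappa$ when $\kappa\le4$ and $1+\kappa/4$ when $\kappa\ge4$.*

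*Proof.* The function $u(v)$ depends only on $\kappa$ and $\beta$. We have $H(v)\le u(v)^\beta$, with equality in the limit $\mu_+\to0$. By (12), $u(v)$ is largest where $\psi(v)$ is largest, namely at $v=\min\{k,(\beta+1)^{1/\beta}\}$. ∎

For large $\kappa$ this supremum grows like $\kappa^\beta$. Allowing different autonomy fractions thus doubles the exponent of Theorem 1.

**Remark 3.** Our constructions use congestible links with zero free-flow time, but this is not essential. In each construction, the paths used by $f$ are also shortest under $f'$. For small $\zeta>0$, replace each delay function $e_l$ by $(1-\zeta)e_l+\zeta c'_l$, where $c'_l$ is the constant $e_l(f')$. Both flows remain equilibria, and every congestible link acquires a positive free-flow time. The ratio of the social delays tends to its former value as $\zeta\to0$. All the suprema above are therefore the same for the BPR functions of [3].

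## 7 Conclusion and Future Work

We have determined how far the uniqueness of the social delay proved by Mehr and Horowitz extends to heterogeneous networks with BPR delays. With a common autonomy fraction, equilibrium delays differ by at most a factor of $\kappa^{\beta/2}$, and for a small fraction $\alpha$ the worst relative gap is asymptotic to $\sqrt{2\beta K\alpha}$. With arbitrary fractions, the exact worst case is given by Theorem 3. These values are also the largest possible benefits of any policy that only selects among equilibria.

Two questions remain open. We know the behavior of $\Gamma(\alpha)$ near zero and its maximum, which is attained at $\alpha=1/(1+\bar\mu)$, but not the whole curve. Also, our results concern all Wardrop equilibria. It would be useful to know how much of the gap remains among equilibria that are stable under day-to-day route adjustment.
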